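\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\bar{\mathcal{R}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\db}{\bar{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\cut}{cut}

\title{\LARGE\bf Cascading Risk in Multi-Agent Rendezvous under Edgewise
Weight Errors: A Sharp Amplification Exponent and Limits of Efficient
Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cascading risk between a prescribed pair of agents in a noisy,
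time-delayed consensus network of $n$ agents, when every edge weight carries
its own static relative error of at most $\alpha\in(0,1)$. Pandey and Motee
left this case open. We assume a fixed stability margin and compare risks
after adding the alarm threshold to them. The worst-case risk can exceed the
nominal risk by a factor of order $n^{(1-s)/2}$, where
$s=\sqrt{(1-\alpha)/(1+\alpha)}$, and by no more. Reaching this factor
requires a rare alarm, and we also find the sharp dependence on the alarm
level. A convex program approximates the worst case within
$O(n^{(1-\sqrt{1-\alpha^2})/2})$, whereas covariance intervals can lose a
factor of order $\sqrt n$. Approximation within $n^{c_0\alpha^2}$ is NP-hard
for an absolute constant $c_0>0$, at every fixed delay including zero. Thus
ignoring the errors costs $n^{\Theta(\alpha)}$ and, unless
$\mathrm P=\mathrm{NP}$, the best polynomial-time guarantee is
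$n^{\Theta(\alpha^2)}$.
\end{abstract}

\section{Introduction}

Agents that negotiate a rendezvous time over a noisy network have correlated
errors. An alarm at one agent therefore carries information about the others,
and cascading risk measures how large their deviations are then expected to
be. This quantity depends on the feedback gains, which are known only up to
some tolerance.

Pandey and Motee \cite{PM} developed a distributionally robust (DR) version of
cascading risk. They enclose the possible covariance matrices in an interval of
the semidefinite order and pass to an optimization in three scalar variables.
With nonzero delay, their treatment of the edge weights is restricted to a
common rescaling, and they name arbitrary weight variations as future work. We
determine how far a tractable analysis can be extended in this direction.

\subsection*{Our Contributions}
Let each weight have its own static relative error of at most $\alpha$. All
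comparisons below concern a prescribed pair of agents, assume a fixed stability
margin, and apply to the risk plus the alarm threshold.
\begin{itemize}
\item For an alarm at $t$ nominal standard deviations, the largest possible
ratio of worst-case to nominal risk has order $\min\{n,1+t^2\}^{(1-s)/2}$,
where $s=\sqrt{(1-\alpha)/(1+\alpha)}$ (Theorem~\ref{thm:price}). A common
rescaling costs only a constant factor.
\item A convex program finds admissible weights whose risk is within
$O(n^{(1-\sqrt{1-\alpha^2})/2})$ of the worst case (Theorem~\ref{thm:alg}).
Covariance intervals lose a factor of order $\sqrt n$ already on a star without
delay (Proposition~\ref{prop:star}).
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves the
factor $n^{c_0\alpha^2}$ (Theorem~\ref{thm:hard}). The exponent of the convex
program is then optimal up to an absolute constant.
\end{itemize}

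\subsection*{Relation to Prior Work}
The steady-state statistics come from \cite{SGM}, and the risk measure from
\cite{PM} and its conference version \cite{conf}. The later paper \cite{LPSM}
gives update rules and lower bounds for cascading risk when the weights are
known.

Our analysis reduces the risk to a ratio of hitting times. Ding and Peres
\cite{DP}, using an idea of Benjamini, showed that bounded changes of
conductances can alter hitting and mixing times by an almost logarithmic
factor. They consider the worst starting vertex, while our starting vertex is
prescribed; see Remark~\ref{rem:scope}. In circuit analysis, computing extreme
voltages exactly is NP-hard when the states of switches are unknown \cite{HB},
and is tractable for series-parallel networks of variable resistors \cite{BTH}.
Hardness is also known for consensus under edge removal \cite{Et}.
Theorem~\ref{thm:hard} needs neither switches nor a budget, and it gives a
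polynomial gap for every fixed positive tolerance.

Our main tool is a variational formula of Donsker--Varadhan type \cite{DV}. Its
edge cost is the known rate function for the occupation measure and current of
a Markov chain \cite{BFG}. We prove the version we need directly.

\section{Preliminaries and Notation}

Graphs are undirected and connected, with positive weights $\omega=(\omega_e)$.
The Laplacian $L=L(\omega)$ has eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, orthonormal eigenvectors $q_k$,
and pseudoinverse $L^\dagger$. The standard basis vectors are $e_k$, and
$M_n=I-\one\one^\top/n$. A subscript $0$ on a network quantity refers to the
nominal weights.

Fix agents $i\ne j$. Let $G=G(\omega)$ be the inverse of $L$ with row and
column $i$ deleted, padded with zeros in that row and column. It is entrywise
nonnegative, $G_{kk}$ is the effective resistance between $k$ and $i$, and
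$L^\dagger=M_nGM_n$. Put
\[
H(\omega)=e_j^\top G\one,\qquad \bar h(\omega)=\tfrac1n\one^\top G\one,
\qquad \Gamma(\omega)=\sqrt{n\bar h\,G_{jj}}.
\]
For the random walk with jump rates $\omega$, the numbers $H$ and $\bar h$ are
the mean hitting times of $i$ from $j$ and from a uniform agent. We have
\begin{equation}\label{eq:green}
L^\dagger_{ii}=\frac{\bar h}{n},\qquad
L^\dagger_{ij}=\frac{\bar h-H}{n},\qquad
L^\dagger_{jj}\le G_{jj}+\frac{\bar h}{n},\qquad
G_{jj}\le\min\{H,\;2L^\dagger_{ii}+2L^\dagger_{jj}\}.
\end{equation}

\section{Problem Formulation}

The agents follow $\mathrm dx_t=-Lx_{t-\tau}\,\mathrm dt+b\,\mathrm dw_t$,
where $\tau\ge0$, $b>0$, and $w_t$ is a standard Brownian motion in
$\mathbb R^n$. For a tolerance $\alpha\in(0,1)$, the weights are constant in
time and belong to the admissible set
\[
\Omega=\{\omega:\ (1-\alpha)\omega_{0,e}\le\omega_e\le(1+\alpha)\omega_{0,e}
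\text{ for every edge }e\}.
\]

\begin{assumption}\label{as:margin}
For a fixed $\gamma\in(0,\pi/2)$, we have
$(1+\alpha)\tau\lambda_n(L_0)\le\pi/2-\gamma$.
\end{assumption}

This assumption is in force throughout. Constants in $\lesssim$, $\gtrsim$ and
$\asymp$ depend only on $\alpha$ and $\gamma$. By \cite{SGM}, the observable
$y=M_nx$ has steady-state law $\mathcal N(0,\Sigma)$, where
\begin{equation}\label{eq:cov}
\Sigma(\omega)=\frac{b^2}{2}\sum_{k=2}^n
\frac{\cos(\tau\lambda_k)}{\lambda_k(1-\sin(\tau\lambda_k))}\,q_kq_k^\top .
\end{equation}
We write $\sigma_k^2=\Sigma_{kk}$.

\begin{definition}
For an alarm threshold $\db>0$ and a consensus tolerance $c\in[0,\db]$, the
cascading risk and the DR cascading risk are
\[
\R(\omega)=\max\bigl\{0,\ \mathbb E\bigl[\,|y_j|\ \big|\ |y_i|>\db\,\bigr]-c\bigr\},
\qquad \R^*=\max_{\omega\in\Omega}\R(\omega).
\]
The shifted risks are $\Rb(\omega)=\R(\omega)+\db$ and $\Rb^*=\R^*+\db$.
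\end{definition}

This is the risk of \cite[Thm.~1]{PM}, with the ambiguity set consisting of
exactly the laws that admissible weights produce. The shift makes ratios
meaningful, since $\R$ can vanish. We use the abbreviations
\[
s=\sqrt{\frac{1-\alpha}{1+\alpha}},\qquad \theta=\sqrt{1-\alpha^2},\qquad
n_\star=\min\Bigl\{n,\ 1+\frac{\db^2}{\sigma_{0,i}^2}\Bigr\}.
\]
Note that $\omega\in\Omega$ if and only if
$\omega_e/(\theta\omega_{0,e})\in[s,1/s]$ for all $e$, and that
$s+1/s=2/\theta$.

\textbf{Problem Statement:} Determine how large $\Rb^*/\Rb(\omega_0)$ can be,
and how closely $\Rb^*$ can be approximated in polynomial time.

Section~\ref{sec:prelim} develops the variational formula.
Section~\ref{sec:price} answers the first question, and
Sections~\ref{sec:alg} and~\ref{sec:hard} address the second.
Section~\ref{sec:star} examines covariance intervals. Proofs are collected in
the Appendix.

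\section{Preliminary Results}\label{sec:prelim}

\subsection{Cascading Risk and Hitting Times}

\begin{lemma}\label{lem:red}
For all $\omega\in\Omega$ and all agents $k$, we have
$\sigma_k^2\asymp b^2(L_0^\dagger)_{kk}$ and
\begin{equation}\label{eq:red}
\Rb(\omega)\asymp\sigma_{0,j}+\db+\db\,\frac{H(\omega)}{\bar h_0}.
\end{equation}
\end{lemma}

Consequently, changing the delay within Assumption~\ref{as:margin}, changing
$b$ by a bounded factor, or rescaling all weights by a common bounded factor
changes $\Rb$ by a bounded factor. Any larger effect must come from $H$.

\subsection{A Variational Formula}

Let $(V,E)$ be the component of $j$ after agent $i$ is deleted, with its edges
oriented arbitrarily. For $k\in V$, let $g_k\ge0$ be the weight between $k$ and
$i$. For a flow $J\in\mathbb R^E$, put $\nu=e_j-\operatorname{div}J$, where
$\operatorname{div}$ denotes net outflow. Then $\sum_k\nu_k=1$. Let
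$\mathcal X$ be the set of pairs $(p,J)\in(0,\infty)^V\times\mathbb R^E$ with
$\nu\ge0$. For scalars $w,p,q>0$ and $J\in\mathbb R$, define
\begin{equation}\label{eq:phi}
\Phi_w(p,q,J)=\max_{\xi\in\mathbb R}
\bigl\{w\,(p+q-2\sqrt{pq}\cosh\xi)+J\xi\bigr\}\ \ge0 .
\end{equation}
On $\mathcal X$, with $0\log0=0$, define
\begin{align*}
\A_\omega(p,J)&=\sum_{e=(k,l)\in E}\Phi_{\omega_e}(p_k,p_l,J_e)
+\sum_{k\in V}g_kp_k,\\
\B(p,J)&=\frac12\sum_{k\in V}\Bigl(\nu_k\log\frac{\nu_k}{p_k}
+\nu_k\log\nu_k\Bigr)-\frac12\log p_j .
\end{align*}
Both functions are convex, and $\B$ does not involve the weights.

\begin{lemma}\label{lem:var}
We have $1-\log H(\omega)=\min_{\mathcal X}(\A_\omega+\B)$. The minimum is
attained at a point $\z_\omega$ with
$\A_\omega(\z_\omega)\le1+\log\bigl(\Gamma(\omega)/H(\omega)\bigr)$.
\end{lemma}

Because $\A_\omega(\z_\omega)$ is only logarithmic, a multiplicative error in
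$\A_\omega$ becomes an exponent in the risk.

\begin{lemma}\label{lem:transfer}
Suppose that $\vartheta\in(0,1]$ and $\hat\omega\in\Omega$ satisfy
\begin{equation}\label{eq:hyp}
-\log H(\hat\omega)\le\vartheta^{-1}\A_\omega(\z_\omega)+\B(\z_\omega)
\qquad\text{for all }\omega\in\Omega .
\end{equation}
Then $\Rb^*\lesssim n_\star^{(1-\vartheta)/2}
\max\{\Rb(\hat\omega),\Rb(\omega_0)\}$.
\end{lemma}

\section{Quantifying the Effect of Edgewise Ambiguity}\label{sec:price}

\begin{theorem}\label{thm:price}
Every network satisfying Assumption~\ref{as:margin} obeys
\[
\Rb^*\lesssim n_\star^{(1-s)/2}\,\Rb(\omega_0).
\]
Conversely, let $n\ge2$, $t>0$, $\tau\ge0$, $\db>0$ and $c\in[0,\db]$ be given.
There are a network on $n$ agents satisfying Assumption~\ref{as:margin}, a pair
$i\neq j$, and a coefficient $b$, such that $\db/\sigma_{0,i}=t$ and
$\Rb^*\gtrsim n_\star^{(1-s)/2}\,\Rb(\omega_0)$.
\end{theorem}

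The extremal network is a weighted fan with pendant agents. Its risk is
amplified by strengthening the rim and weakening the spokes. By
Lemma~\ref{lem:red}, neither the individual variances nor any common rescaling
of the weights reveals this amplification.

\section{Optimization Formulation of the DR Risk}\label{sec:alg}

By Lemma~\ref{lem:var}, maximizing $H$ over $\Omega$ amounts to replacing each
edge cost by its minimum over the admissible weights. This minimum need not be
convex. Although the weight varies to first order in $\alpha$, convexity fails
only to second order. For $r>0$, let
\[
D_r=\Bigl\{(\mu,\mu',\xi):\ r\mu<1,\ r\mu'<1,\
\cosh\xi\le\sqrt{(1-r\mu)(1-r\mu')}\Bigr\},
\]
which is closed and convex. Define the convex function
\[
\Psi(p,q,J)=\max\{\mu p+\mu'q+\xi J:\ (\mu,\mu',\xi)\in D_s\cap D_{1/s}\}.
\]

\begin{lemma}\label{lem:hull}
For all $p,q>0$ and $J\in\mathbb R$,
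\[
\Psi(p,q,J)\le\min_{w\in[s,1/s]}\Phi_w(p,q,J)\le\theta^{-1}\Psi(p,q,J).
\]
\end{lemma}

This leads to the convex program
\begin{equation}\label{eq:prog}
\underset{(p,J)\in\mathcal X}{\text{minimize}}\quad
\frac1\theta\sum_{e=(k,l)\in E}
\Psi(\theta\omega_{0,e}p_k,\ \theta\omega_{0,e}p_l,\ J_e)
+(1-\alpha)\sum_{k\in V}g_{0,k}p_k+\B(p,J).
\end{equation}

\begin{theorem}\label{thm:alg}
Fix a rational $\alpha\in(0,1)$. Given rational nominal weights and a pair
$i\ne j$, one can compute in polynomial time weights $\hat\omega\in\Omega$ such
that
\[
\Rb(\hat\omega)\le\Rb^*\lesssim
n_\star^{(1-\sqrt{1-\alpha^2})/2}\,\Rb(\hat\omega).
\]
The same $\hat\omega$ works for all $b,\db,c$ and all delays satisfying
Assumption~\ref{as:margin}.
\end{theorem}

At $\alpha=0.6$, the exponents in Theorems~\ref{thm:price} and~\ref{thm:alg}
are $1/4$ and $1/10$. At $\alpha=0.05$, the tolerance simulated in \cite{PM},
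they are about $0.024$ and $0.0006$.

\section{Fundamental Limits}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ with the following property. Fix
$\gamma\in(0,\pi/2)$ and rational numbers $\alpha\in(0,1)$, $\tau\ge0$, $\db>0$
and $c\in[0,\db]$. Given a network satisfying Assumption~\ref{as:margin}, a
pair $i\ne j$, and a coefficient $b$, it is NP-hard to approximate $\Rb^*$
within a factor $n^{c_0\alpha^2}$. The same holds for $\R^*$.
\end{theorem}

Since $1-\sqrt{1-\alpha^2}\le\alpha^2$, the upper and lower exponents have the
same order.

\begin{corollary}
Suppose $\mathrm P\ne\mathrm{NP}$. In the setting of Theorem~\ref{thm:hard},
the infimum of the exponents $a$ for which $\Rb^*$ can be approximated within
$O(n^a)$ in polynomial time lies in $[c_0\alpha^2,\ \alpha^2/2]$.
\end{corollary}

This limit applies to every choice of ambiguity set over which the worst case
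can be evaluated in polynomial time.

\begin{remark}\label{rem:scope}
It matters that $j$ is prescribed. Let $1/\lambda=\|G\|$. The walk avoids $i$
up to time $t$ with probability at most $\min\{1,\sqrt n\,e^{-\lambda t}\}$, so
$1/\lambda\le\max_j(G\one)_j\le(1+\frac12\log n)/\lambda$. As $\lambda$ varies
by a bounded factor over $\Omega$, Lemma~\ref{lem:red} shows that the maximum
of $\Rb$ over $j$ varies by a factor $\lesssim\log n$. The polynomial effects
above concern individual entries of the risk profile.
\end{remark}

\section{A Special Graph Topology}\label{sec:star}

The star shows how much the covariance intervals of \cite{PM} can lose, even if
the optimization over them is carried out exactly.

\begin{proposition}\label{prop:star}
Consider the star with unit nominal weights, center $i$, and $n\ge3$, with
$\tau=0$ and $\db=b$. Then $\Rb^*\lesssim b$. However, every interval
$(1-\varepsilon^-)\Sigma_0\preceq\Sigma\preceq(1+\varepsilon^+)\Sigma_0$ that
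contains $\Sigma(\omega)$ for all $\omega\in\Omega$ also contains a covariance
whose shifted risk is at least $\alpha b\sqrt n/4$.
\end{proposition}

\section{Conclusion}

For a prescribed pair of agents and a fixed stability margin, edgewise errors
can amplify the shifted cascading risk polynomially, and we found the exact
exponent. Convex optimization reduces the exponent of the estimation error from
order $\alpha$ to order $\alpha^2$, and no efficient method improves that order
unless $\mathrm P=\mathrm{NP}$. Our constant $c_0$ is very small, and the exact
approximation exponent remains open.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:red}]
On $[0,\pi/2-\gamma]$ we have $0\le\frac{\cos x}{1-\sin x}-1\lesssim x$. Hence
\eqref{eq:cov} gives $2\Sigma/b^2=L^\dagger+R$ with $R\succeq0$ and
$\|R\|\lesssim\tau$. Also $L^\dagger_{kk}\ge(1-1/n)/\lambda_n\ge\tau/\pi$ for
every $k$. Therefore
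\[
\sigma_k^2\asymp b^2L^\dagger_{kk},\qquad
\Sigma_{ii}+|\Sigma_{ij}|\asymp b^2(L^\dagger_{ii}+|L^\dagger_{ij}|).
\]
With $\beta=\Sigma_{ij}/\Sigma_{ii}$, equation \eqref{eq:green} yields
$1+|\beta|\asymp1+H/\bar h$. From
$(1-\alpha)L_0\preceq L\preceq(1+\alpha)L_0$ we obtain
$L^\dagger_{kk}\asymp(L_0^\dagger)_{kk}$, $\bar h\asymp\bar h_0$ and
$\Gamma\asymp\Gamma_0$.

Write $y_j=\beta y_i+Z$, with $Z$ centered Gaussian and independent of $y_i$.
Let $Y=\mathbb E[\,|y_j|\mid|y_i|>\db\,]$. The standard bound
$\mathbb E[\,|y_i|\mid|y_i|>\db\,]\le\db+\sigma_i$ gives
$Y\le|\beta|\db+2\sigma_j$. Jensen's inequality gives $Y\ge|\beta|\db$. Since
$\mathbb E|\beta y+Z|$ is nondecreasing in $|y|$, we also have
$Y\ge\mathbb E|y_j|=\sqrt{2/\pi}\,\sigma_j$. Finally,
$\max\{Y,\db\}\le\Rb\le Y+\db$ because $0\le c\le\db$. Thus
$\Rb\asymp\sigma_j+\db(1+|\beta|)$, which proves \eqref{eq:red}.
\end{proof}

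\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $L_V$ be the principal submatrix of $L$ on $V$. The vectors
$u=L_V^{-1}e_j$ and $v=L_V^{-1}\one$ are positive, and $H=v_j=\sum_ku_k$. For
every $f\in\mathbb R^V$,
\[
\sum_{e=(k,l)}J_e(f_l-f_k)=\sum_k\nu_kf_k-f_j .
\]
Given $(p,J)\in\mathcal X$, take $f_k=\log(v_k/\sqrt{p_k})$ and use
$\xi_e=f_l-f_k$ in \eqref{eq:phi}. Then
$2\sqrt{p_kp_l}\cosh\xi_e=p_kv_l/v_k+p_lv_k/v_l$. Since $L_Vv=\one$, we get
\begin{equation}\label{eq:Alow}
\A_\omega(p,J)\ge\sum_k\frac{p_k}{v_k}+\sum_k\nu_kf_k-f_j .
\end{equation}
Adding $\B$ and using $x+\nu\log(\nu/x)\ge\nu$ gives
\[
\A_\omega+\B\ge\sum_k\Bigl(\frac{p_k}{v_k}
+\nu_k\log\frac{\nu_kv_k}{p_k}\Bigr)-\log H\ge1-\log H .
\]
Define $\z_\omega$ by
\begin{equation}\label{eq:opt}
p_k=\frac{u_kv_k}{H},\qquad
J_{(k,l)}=\frac{\omega_{kl}(u_kv_l-u_lv_k)}{H}.
\end{equation}
Then $(\operatorname{div}J)_k=\bigl(v_k(L_Vu)_k-u_k(L_Vv)_k\bigr)/H$, so
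$\nu_k=u_k/H=p_k/v_k$. Moreover $J_e=2\omega_e\sqrt{p_kp_l}\sinh\xi_e$, so
$\xi_e$ attains the maximum in \eqref{eq:phi}. All the inequalities above are
therefore equalities at $\z_\omega$. At this point
$f_k=\frac12\log(Hv_k/u_k)$, and Jensen's inequality gives
\[
\A_\omega(\z_\omega)=1+\frac12\sum_k\nu_k\log\frac{v_k}{u_k}
+\frac12\log\frac{u_j}{H}
\le1+\frac12\log\frac{u_j\sum_kv_k}{H^2}\le1+\log\frac{\Gamma}{H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By Lemma~\ref{lem:var}, the right side of \eqref{eq:hyp} is at most
$1-\log H+(\vartheta^{-1}-1)(1+\log(\Gamma/H))$, evaluated at $\omega$.
Rearranging,
\begin{equation}\label{eq:interp}
H(\omega)\le e\,H(\hat\omega)^{\vartheta}\,\Gamma(\omega)^{1-\vartheta}
\lesssim H(\hat\omega)^{\vartheta}\,\Gamma_0^{1-\vartheta}.
\end{equation}
Since $\Gamma/\bar h=(nG_{jj}/\bar h)^{1/2}=(G_{jj}/L^\dagger_{ii})^{1/2}$, the
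two bounds on $G_{jj}$ in \eqref{eq:green} give
\[
\Gamma_0/\bar h_0\le\sqrt n\,\bigl(1+H(\omega_0)/\bar h_0\bigr),\qquad
\Gamma_0/\bar h_0\lesssim1+\sigma_{0,j}/\sigma_{0,i}.
\]
By \eqref{eq:red}, these imply
$\db\,\Gamma_0/\bar h_0\lesssim\sqrt{n_\star}\,\Rb(\omega_0)$. Multiplying
\eqref{eq:interp} by $\db/\bar h_0$ now gives
\[
\db H(\omega)/\bar h_0\lesssim
\Rb(\hat\omega)^\vartheta\bigl(\sqrt{n_\star}\,\Rb(\omega_0)\bigr)^{1-\vartheta}.
\]
The other two terms of \eqref{eq:red} are $\lesssim\Rb(\omega_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Upper bound.} Let $w'/w\in[s,1/s]$. Evaluate \eqref{eq:phi} for $w'$ at
$s\xi$, and use $\cosh(s\xi)-1\le s^2(\cosh\xi-1)$. This gives
\begin{align*}
\Phi_{w'}&\ge w'(\sqrt p-\sqrt q)^2-2w's^2\sqrt{pq}\,(\cosh\xi-1)+sJ\xi\\
&\ge s\bigl[w(\sqrt p-\sqrt q)^2-2w\sqrt{pq}\,(\cosh\xi-1)+J\xi\bigr].
\end{align*}
Hence $\Phi_{w'}\ge s\Phi_w$, and $\A_{\theta\omega_0}\le s^{-1}\A_\omega$ for
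all $\omega\in\Omega$. By Lemma~\ref{lem:var}, condition \eqref{eq:hyp} holds
with $\hat\omega=\theta\omega_0$ and $\vartheta=s$. Since
$\Rb(\theta\omega_0)\asymp\Rb(\omega_0)$, Lemma~\ref{lem:transfer} gives the
bound.

\emph{Construction.} Let $r=\lfloor\min\{n,1+t^2\}^{1/4}\rfloor$. If $r=1$, any
network satisfying Assumption~\ref{as:margin} will do, so let $r\ge2$. Take a
path $0,1,\dots,r$ with $j=0$, and give the edge $(k,k+1)$ weight $k+2$. Join
$k$ to a further agent $i$ with weight $4/k$ for $1\le k<r$, and with weight
$4$ for $k=r$. Attach $r^2$ leaves to $r$ by unit weights. At least $n/2$
agents remain. Attach each of them to $i$ with weight $n/r^4$.

\emph{Nominal risk.} Put $\phi_k=1/((k+1)(k+2))$ on the path, and $\phi=\phi_r$
on the leaves of $r$. The current of $\phi$ through $(k,k+1)$ is
$2/((k+1)(k+3))$. The net inflow along the path equals
$(\frac2k+\frac2{k+3})\phi_k\le g_k\phi_k$ for $1\le k<r$, and equals
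$2/(r(r+2))\le g_r\phi_r$ at $r$. Thus $L_V\phi\ge\frac23e_j$ entrywise, and
\[
H(\omega_0)\le\tfrac32\one^\top\phi\le3 .
\]
The leaves of $i$ contribute between $r^4/2$ and $r^4$ to $\one^\top G\one$.
The set $V$ contributes at most
$(\sum_{k\in V}\sqrt{G_{kk}})^2\lesssim r^4$, because $G_{kk}\le r$ on the path
and $G_{kk}\le5/4$ on the leaves of $r$. Hence
$\bar h_0\asymp r^4/n\le1$. Since $G_{jj}\le3/4$ and $t\gtrsim r^2$, equation
\eqref{eq:green} gives
\[
t^{-1}\bigl((L_0^\dagger)_{jj}/(L_0^\dagger)_{ii}\bigr)^{1/2}
\lesssim n/r^4\asymp1/\bar h_0 .
\]
The left side and the ratio $H/\bar h_0$ are unchanged when all weights are
multiplied by a common factor. Choose that factor so that
Assumption~\ref{as:margin} holds, and choose $b$ so that
$\db=t\sigma_{0,i}$. Keeping the notation $H,\bar h_0$ for the unscaled values,
Lemma~\ref{lem:red} gives $\Rb(\omega_0)\lesssim\db/\bar h_0$. Therefore
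$\Rb(\omega)/\Rb(\omega_0)\gtrsim H(\omega)$ for all $\omega\in\Omega$.

\emph{Perturbed risk.} Multiply the path weights by $1+\alpha$ and the weights
$g_k$ by $1-\alpha$. In Lemma~\ref{lem:var}, take $p\equiv1/(4\theta)$, with
$J=1$ along the path and $J=r^{-2}$ into each leaf of $r$. Then
$\B=-2\log r+\log(4\theta)$. Since $\Phi_w(p,p,J)\le J^2/(4wp)$,
\[
\A_\omega\le\Bigl(\frac{\theta}{1+\alpha}+\frac{1-\alpha}{\theta}\Bigr)\log r
+C_\alpha=2s\log r+C_\alpha,
\]
where $C_\alpha$ depends only on $\alpha$. Hence
$H(\omega)\gtrsim r^{2(1-s)}\asymp n_\star^{(1-s)/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
Write $z=(p,q,J)$ and $\ell=(\mu,\mu',\xi)$. On $D_r$, the arithmetic--geometric
mean inequality gives $(1-r\mu)p+(1-r\mu')q\ge2\sqrt{pq}\cosh\xi$, and equality
is attainable for every $\xi$. Thus
\[
\Phi_{1/r}(z)=\max_{\ell\in D_r}\ell\cdot z .
\]
The function $r\mapsto\sqrt{(1-r\mu)(1-r\mu')}$ is concave where both factors
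are positive. So $D_s\cap D_{1/s}\subseteq D_r$ for $r\in[s,1/s]$, which proves
the first inequality.

On $\{\ell\in D_s:\ell\cdot z\ge0\}$ we have
$(p+q-2\sqrt{pq}\cosh\xi)/s+J\xi\ge0$, so $\xi$ is bounded. The variables
$\mu,\mu'$ are bounded above, and hence also below. As $\ell=0$ is feasible,
$\Psi(z)$ is attained at some $\ell$. The point $(-1,-1,0)$ is strictly
feasible. By the Karush--Kuhn--Tucker conditions, $z$ is a nonnegative
combination of the outward normals
\[
z_r=(1-r\mu',\ 1-r\mu,\ r^{-1}\sinh2\xi)
\]
of the active constraints $r\in\{s,1/s\}$. If only one constraint $r$ is
active, then $\Psi(z)=\Phi_{1/r}(z)$ and we are done.

Suppose both are active. Put $S=s+1/s$ and $m=\sinh^2\xi$. The polynomial
$(1-r\mu)(1-r\mu')-\cosh^2\xi$ in $r$ vanishes at $s$ and $1/s$, and equals
$-m$ at $0$. Therefore $\mu\mu'=-m$ and $\mu+\mu'=-mS$. By homogeneity we may
assume that $z$ is a convex combination of $z_s$ and $z_{1/s}$. Then
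\[
z=(1-x\mu',\ 1-x\mu,\ y\sinh2\xi),\qquad x,y\in[s,1/s],\quad x+y=S .
\]
By symmetry we may assume $\xi\ge0$. With $P=\sqrt{xy}\le S/2$ and
$W=\xi\sinh2\xi-2m\ge0$, we find
\[
p+q=2+mSx,\qquad pq=1+mP^2,\qquad \Psi(z)=\ell\cdot z=mS+yW .
\]
Choose $w=\sqrt{y/x}\in[s,1/s]$, so that $wx=P$ and $wP=y$. For every $\zeta$,
the Cauchy--Schwarz inequality gives
$\sqrt{1+mP^2}\cosh\zeta\ge1+P\sinh\xi\sinh\zeta$. Consequently
\[
w(p+q-2\sqrt{pq}\cosh\zeta)+J\zeta
\le mSP+2y\sinh\xi\,(\zeta\cosh\xi-\sinh\zeta).
\]
As $J\ge0$, only $\zeta\ge0$ matters in \eqref{eq:phi}. On that range the right
side is largest at $\zeta=\xi$. Since $S/2=1/\theta\ge1$,
\[
\Phi_w(z)\le mSP+yW\le\tfrac S2(mS+yW)=\theta^{-1}\Psi(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write the objective of \eqref{eq:prog} as $\hat\A+\B$. Since
$\Phi_{aw}(p,q,J)=\Phi_w(ap,aq,J)$ for $a>0$, and each weight can be chosen
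separately, Lemma~\ref{lem:hull} gives
\begin{equation}\label{eq:sand}
\min_{\omega'\in\Omega}\A_{\omega'}(\z)\le\hat\A(\z)\le\theta^{-1}\A_\omega(\z)
\qquad(\z\in\mathcal X,\ \omega\in\Omega).
\end{equation}

By the matrix-forest theorem, each entry of $L_V^{-1}$ is a ratio of two
nonempty sums of products of weights. Hence there is a computable $B$,
polynomial in the input length, such that all the points \eqref{eq:opt} with
$\omega\in\Omega$ lie in the interior of the polytope
\[
2^{-B}\le p_k\le2^B,\qquad \nu_k\ge2^{-B},\qquad |J_e|\le2^B .
\]
Near this polytope the objective is convex and
$2^{\mathrm{poly}(B)}$-Lipschitz. It can be evaluated to any accuracy in
polynomial time. Indeed, by the boundedness argument in the preceding proof,
each value of $\Psi$ is a convex program in three variables within a ball of
radius $2^{\mathrm{poly}(B)}$. The ellipsoid method \cite[Ch.~4]{GLS} therefore
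finds a point $\z$ whose value is within $1/2$ of the minimum over the
polytope.

For each edge of $E$, minimize the convex function $w\mapsto\Phi_w$ at $\z$
over the admissible interval. Give every other edge its smallest admissible
weight. By \eqref{eq:sand}, this produces a rational $\hat\omega\in\Omega$ with
$\A_{\hat\omega}(\z)\le\hat\A(\z)+1/2$. For every $\omega\in\Omega$,
Lemma~\ref{lem:var} and \eqref{eq:sand} give
\[
1-\log H(\hat\omega)\le\A_{\hat\omega}(\z)+\B(\z)
\le\hat\A(\z_\omega)+\B(\z_\omega)+1
\le\theta^{-1}\A_\omega(\z_\omega)+\B(\z_\omega)+1 .
\]
This is \eqref{eq:hyp} with $\vartheta=\theta$. Output whichever of
$\hat\omega$ and $\omega_0$ has the larger $H$. Lemmas~\ref{lem:red}
and~\ref{lem:transfer} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\cut(F)$ denote the size of a maximum cut of a graph $F$. By \cite{BK},
there is an absolute $\varepsilon_0>0$ for which the following problem is
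NP-hard: given a graph $F$ with $m$ vertices and maximum degree three, and a
number $Q$, distinguish $\cut(F)\le Q$ from $\cut(F)\ge Q+\varepsilon_0m$.

We encode $F$ in a two-terminal network and amplify the gap by placing
$K=\lceil\log_2m\rceil$ copies in series. Let $\eta>0$ be a sufficiently small
rational absolute constant, and put $\varepsilon=\alpha\eta$. In Steps 1--3,
the constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of
$\alpha$, $\eta$ and $F$.

\emph{Step 1: the network.} Choose greedily a proper coloring $\chi$ of $F$
with colors in $\{1,2,3,4\}$. Give each edge $z_1z_2$ of $F$ the weight
$\eta/|\chi_{z_1}-\chi_{z_2}|$. Attach to every vertex $z$ a pendant vertex
$z'$ with weight $\eta$. Call this graph on $2m$ vertices a \emph{stage}, and
call its edges \emph{lateral}. Its Laplacian $\Lambda$ has norm at most
$8\eta$. Set $\chi_{z'}=\chi_z$, $\varphi_z=2$ and $\varphi_{z'}=1$. Across each
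lateral edge, one of $\varphi$ and $\chi$ is constant. Define
\[
N=I+\Lambda,\quad x=\frac{\varphi-\eta\chi}{10},\quad
x'=\frac{\chi-\eta\varphi}{10},\quad a=Nx,\quad a'=Nx',\quad d=x^\top Nx'.
\]
For small $\eta$, every vertex $z$ of the stage has $a_z,a'_z\ge0.09$ and
$a_z+a'_z\le0.7$. Also $0.02m\le d\le m$.

Take terminals $o_0=j,o_1,\dots,o_K$ and an agent $i$. Place a copy of the stage
between $o_{r-1}$ and $o_r$ for $r=1,\dots,K$. Join each vertex $z$ of this copy
to $o_{r-1}$, $o_r$ and $i$, with \emph{reference} weights $a_z$, $a'_z$ and
$1-a_z-a'_z$. The principal submatrix of the Laplacian on each stage is then
$N$.

Delete row and column $i$ and eliminate the stages. The Schur complement $T$ on
the terminals is tridiagonal, with off-diagonal entries
$-a^\top N^{-1}a'=-d$. The stages contribute $O(m)$ to each diagonal entry.
Join each terminal $o$ to $i$ with the reference weight $g_o$ that makes its
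diagonal entry $d/\eta$ at $o_0$ and $o_K$, and $d(\eta+1/\eta)$ elsewhere.
Then $g_o=d/\eta+O(m)=\Theta(m/\eta)>0$. Direct multiplication verifies
\begin{equation}\label{eq:Tinv}
(T^{-1})_{rr'}=\frac{\eta^{|r-r'|+1}}{d(1-\eta^2)},\qquad\text{so}\qquad
\|T^{-1}\|=O(\eta/m).
\end{equation}

Lateral edges have the nominal weights given above. An edge to $i$ has nominal
weight equal to its reference weight divided by $1-\alpha$. An edge between a
stage and a terminal has nominal weight equal to its reference weight divided
by $1+\alpha$. Thus the reference weight is the smallest admissible value for
the former and the largest for the latter. Put
\[
X(\omega)=G_{o_0o_K},\qquad X^*=\max_\Omega X,\qquad
X_{\rm ref}=(T^{-1})_{0K}\le X^* .
\]

\emph{Step 2: non-lateral edges may be fixed at their reference weights.} Let
$u=Ge_{o_0}$ and $v=Ge_{o_K}$. For any edge $kl$,
\[
\frac{\partial\log X}{\partial\omega_{kl}}=-\frac{(u_k-u_l)(v_k-v_l)}{X}.
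\]
This is negative for edges to $i$, so we first lower these to their reference
weights. Next, raise all stage--terminal edges simultaneously to their
reference weights, each at constant speed, during the time interval $[0,1]$.

Consider a stage with left terminal $o$ and right terminal $o'$, and an edge
$oz$ into it. Every path from $o_0$ to $o_K$ that avoids $i$ contains $o$, so
$X=u_ov_o/G_{oo}$. The derivative for this edge is therefore
\begin{equation}\label{eq:der}
G_{oo}\,(1-u_z/u_o)\,(v_z/v_o-1).
\end{equation}
We bound the three factors.
\begin{itemize}
\item The edges from $o$ to the stages have total weight at most $4m\le g_o$.
Hence $1/(2g_o)\le G_{oo}\le1/g_o$.
\item The maximum principle gives $u_{o'}\le u_o$. Harmonicity at the vertex of
the stage where $u$ is largest then gives $0\le u_z\le0.7u_o$.
\item All neighbors of $o$ have $v\le v_{o'}$, so
$v_o\le4mv_{o'}/g_o=O(\eta)v_{o'}$. During $[1/2,1]$, the edge $zo'$ has weight
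at least $0.045$ and $z$ has weighted degree at most $2$, so
$v_z\ge0.02v_{o'}$.
\end{itemize}
Thus \eqref{eq:der} is at least $-1/g_o$ at all times. For small $\eta$ it is at
least $1/g_o$ during $[1/2,1]$, so its integral is nonnegative. Edges to right
terminals are handled by exchanging $u$ and $v$. Hence the final value of $X$
is at least the initial value.

\emph{Step 3: the lateral edges encode a cut.} Fix the non-lateral edges at
their reference weights. Let $\Delta_r$ be the change in the lateral Laplacian
of stage $r$. Then $\|\Delta_r\|\le8\varepsilon$ and
$\varphi^\top\Delta_r\chi=0$. Write
\[
N(N+\Delta_r)^{-1}N=N+Z_r,\qquad
Z_r=-\Delta_r+\Delta_r(N+\Delta_r)^{-1}\Delta_r .
\]
The Schur complement becomes $\tilde T=T-\sum_rP_r$, where $P_r$ consists of
the $2\times2$ block $[x\ x']^\top Z_r[x\ x']$ in rows and columns $r-1,r$.
Since $\tilde T$ is tridiagonal, Cramer's rule gives
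\[
\frac{X}{X_{\rm ref}}=\frac{\det T}{\det\tilde T}
\prod_{r=1}^K\Bigl(1+\frac{x^\top Z_rx'}{d}\Bigr).
\]
The identity $\varphi^\top\Delta_r\chi=0$ and the bound $\varepsilon\le\eta$
give $x^\top Z_rx'/d=O(\eta\varepsilon)$. Also
$\|\sum_rP_r\|=O(\varepsilon m)$, so by \eqref{eq:Tinv} all $K+1$ eigenvalues
of $T^{-1}\sum_rP_r$ are $O(\eta\varepsilon)$. Expanding the logarithms,
\[
\log\frac{X}{X_{\rm ref}}=\sum_{r=1}^K\Bigl[\frac{x^\top Z_rx'}{d}
+\operatorname{tr}(T^{-1}P_r)\Bigr]+O(K\eta^2\varepsilon^2).
\]
By \eqref{eq:Tinv} and $(N+\Delta_r)^{-1}=I+O(\eta)$, the bracket equals
\[
\frac{(x+\eta x')^\top Z_r(x'+\eta x)}{d(1-\eta^2)}
=\frac{1-\eta^2}{100d}\,\varphi^\top Z_r\chi
=\frac{1-\eta^2}{100d}\,(\Delta_r\varphi)^\top(\Delta_r\chi)
+O(\eta\varepsilon^2).
\]
In stage $r$, let the relative errors be $\alpha\kappa_z$ on the pendant edges
$zz'$ and $\alpha\kappa_e$ on the edges $e$ of $F$, with every $\kappa$ in
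$[-1,1]$. The vector $\Delta_r\chi$ vanishes at the pendant vertices, and
$(\Delta_r\varphi)_z=\varepsilon\kappa_z$ at the vertices of $F$. Hence
\[
(\Delta_r\varphi)^\top(\Delta_r\chi)
=\varepsilon^2\sum_{e=z_1z_2\in F:\ \chi_{z_1}>\chi_{z_2}}
\kappa_e(\kappa_{z_1}-\kappa_{z_2}).
\]
Maximizing over the $\kappa_e$ gives
$\varepsilon^2\sum_e|\kappa_{z_1}-\kappa_{z_2}|$. By convexity, the maximum of
this over the $\kappa_z$ is $2\varepsilon^2\cut(F)$. The error terms are
uniform, and the stages can be perturbed separately. With Step 2, this gives
\begin{equation}\label{eq:gap}
\log\frac{X^*}{X_{\rm ref}}
=K\alpha^2\eta^2\Bigl(\frac{1-\eta^2}{50d}\cut(F)+O(\eta)\Bigr).
\end{equation}
Now fix $\eta$ small relative to $\varepsilon_0$. Since $d\le m$, the ranges
that \eqref{eq:gap} allows for $\log X^*$ in the two cases are separated by at
least $c_1\alpha^2K$, for an absolute $c_1>0$.

\emph{Step 4: from $X^*$ to the risk.} Call the $n_1=K+1+2mK$ terminals and
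stage vertices the \emph{core}. Let
$n_2=\max\{n_1,\lceil1/X_{\rm ref}\rceil\}$. Attach $n_2$ leaves to $o_K$ and
$n_2^2$ leaves to $i$, all with nominal weight $1$. This does not change $G$ on
the core. We have $n\asymp n_2^2$ and $\log n\le C_1K$ for an absolute $C_1$,
so the construction takes polynomial time.

Every core vertex $z$ has $g_z\ge0.3$ throughout $\Omega$, and conservation of
current gives $\sum_zg_zG_{jz}=1$. Each leaf $l$ of $o_K$ has $G_{jl}=X$.
Therefore
\[
n_2X(\omega)\le H(\omega)\le n_2X(\omega)+4 .
\]
At the nominal weights, all diagonal entries of $G$, and hence all entries, are
at most $5$. So $n_2^2\le n\bar h_0\le n_2^2+5(n_1+n_2)^2$. It follows that
$\bar h_0\asymp1$ and $(L_0^\dagger)_{jj}\lesssim1$.

Multiply all weights by $\rho^2$, where $\rho>0$ is a rational number of
polynomial bit length small enough for Assumption~\ref{as:margin}. Set
$b=\rho\db$, so that $\sigma_{0,j}\lesssim\db$. The ratio $H/\bar h_0$ is
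unchanged. Since $n_2X^*\ge1$, Lemma~\ref{lem:red} gives
$\Rb^*\asymp\db\,n_2X^*$, with $X^*$ as in \eqref{eq:gap}.

Take $c_0=c_1/(4C_1)$. An estimate of $\Rb^*$ within a factor
$n^{c_0\alpha^2}$ determines $\log X^*$ with error at most
$c_1\alpha^2K/4$ plus a constant depending on $\alpha$ and $\gamma$. For all
large $m$, this distinguishes the two cases. Finally, adding $\db$ to an
estimate of $\R^*$ gives an estimate of $\Rb^*$ within the same factor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Here $\bar h_0=1-1/n$ and $H(\omega)=G_{jj}\le1/(1-\alpha)$. By
\eqref{eq:green} and Lemma~\ref{lem:red}, $\Rb^*\lesssim b$. Equation
\eqref{eq:green} also gives $\sigma_{0,i}^2\le b^2/n$ and $\Sigma_{0,ij}<0$.

Let $l\ne j$ be another leaf. The vector $f=(e_j-e_l)/\sqrt2$ satisfies
$\Sigma_0^{1/2}f=bf/\sqrt2$. So $f$ and
$f'=\Sigma_0^{1/2}e_i/\sigma_{0,i}$ are orthonormal. Define
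\[
\Sigma=\Sigma_0^{1/2}\Bigl(I-\frac\alpha2(ff'^\top+f'f^\top)\Bigr)\Sigma_0^{1/2}.
\]
This matrix lies between $(1-\alpha/2)\Sigma_0$ and $(1+\alpha/2)\Sigma_0$,
hence between the admissible covariances $\Sigma_0/(1+\alpha)$ and
$\Sigma_0/(1-\alpha)$. It therefore belongs to the interval. We have
$\Sigma_{ii}=\sigma_{0,i}^2$ and
$\Sigma_{ij}=\Sigma_{0,ij}-\alpha b\sigma_{0,i}/4$. As in the proof of
Lemma~\ref{lem:red}, its shifted risk is at least
$\db\,|\Sigma_{ij}|/\Sigma_{ii}\ge\alpha b\sqrt n/4$.
\end{proof}

\end{document}
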